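# Worst-Case Welfare Guarantees of User Reweighting in Recommender Systems with Competing No-Regret Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation platform can influence competing creators by paying more for some users than for others. We ask what fraction of the first-best welfare such weights can guarantee at every coarse correlated equilibrium of a finite creator game.

Under greedy matching, with traffic rewards and a common action set, weights raise the guarantee from $0$ to exactly $1/4$ as the number of creators grows. With engagement rewards and greedy matching, no weights improve the classical $1/2$, and neither does any personalized nondecreasing reward. Personalizing the matching alone also stops at $1/2$. Our main result is that the two tools together break this barrier. With at least six creators and arbitrary relevance scores, weights and softmax temperatures computed from an optimal profile guarantee $0.52$.

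For engagement rewards and binary relevance, weights computable in polynomial time guarantee $0.62$. In that setting, a feedback rule that observes only user satisfaction attains the optimal $1-1/e$ against independent, slowly changing no-regret learners.

## 1 Introduction

Creators who compete for recommendations tend to crowd around popular audiences and neglect others. Yao et al. (2024) proposed three ways for a platform to respond:

- User Importance Reweighting (UIR) rescales the reward earned from each user.
- Soft Matching Truncation (SMT) personalizes the softmax temperature.
- Hard Matching Truncation (HMT) personalizes the number of retrieved candidates.

They treat these as alternatives, and report gains in simulations and, for HMT, on live traffic.

These interventions are weak by the standards of mechanism design. A user's weight is a single number that applies to all creators and all content. It cannot name the content the platform wants, and it cannot charge a creator for duplicating a rival. This raises the question we study: *can user weights improve the worst-case efficiency of creator competition, and by how much?*

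We assume finite action sets and creators with no regret. This differs from the local better-response dynamics of Yao et al. (2024), about which we make no claim. Our contributions are as follows.

1. **The exact power of weights under greedy matching.** For traffic rewards and a common action set, the best guarantee tends to $1/4$ as the number of creators grows. For engagement rewards it is $1/2$. One game gives both upper bounds, at every symmetric equilibrium of every weighting (Theorems 1 and 2).
2. **UIR and SMT are complements.** With engagement rewards and at least six creators, together they secure $0.52$ of the value of any reference profile given to the platform, including an optimal one (Theorem 3). Varying the weights across epochs of equilibrium play gives this guarantee to each user individually, on time average (Corollary 1).
3. **Nearly optimal and optimal rules for binary relevance.** With engagement rewards, static weights obtained from a quadratic program guarantee $0.62$, against a ceiling of $1-1/e\approx0.632$ (Theorem 4). Adaptive weights reach the ceiling when creators randomize independently and change slowly (Theorem 5).

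## 2 Related Work

With engagement rewards and greedy matching, creator competition is a valid utility game. It therefore retains half of the optimal welfare at equilibrium and under no-regret play (Vetta, 2002; Blum et al., 2008; Roughgarden, 2015). Yao et al. (2023a) show that traffic rewards can lose almost all welfare under greedy matching. They also improve on $1/2$ at positive temperatures, but for a different objective, which includes a user's gain from random taste shocks. In the model of Yao et al. (2024), the randomness belongs to the platform and can only lower the quality of a match. The welfare analysis in that paper concerns a local improvement for orthogonal users.

Yao et al. (2023b) show that merit-based monotone rewards that treat users alike can lose half of the top-1 welfare. They respond with payments that depend on rivals' scores. In covering games, a sharing rule whose total payment shrinks with congestion attains $1-1/e$ (Gairing, 2009), and it extends to graded relevance when applied to each score level. Such payments lie outside UIR, SMT and HMT, where the reward for a match depends only on the user and the matched content.

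The closest work on weights is by Kleinberg and Oren (2011). They show that reweighting scientific projects can restore optimality when identical researchers each choose one project. Here one action serves many users to different degrees, and Theorem 1 shows that this changes the answer.

Several of our techniques have precedents. Deriving incentives from a convex relaxation, and using its solution as a deviation, appears in congestion taxes (Paccagnan and Gairing, 2021). Our logarithmic program is of the type of Eisenberg and Gale (1959). The counting in Theorem 2 resembles that for stable lotteries (Cheng et al., 2019), and the undercutting in Theorem 1 resembles Varian's (1980) model of sales. The rule in Theorem 5 is a Pigouvian correction.

## 3 The Model of Reweighted Competition

We use the game of Yao et al. (2024) with finite action sets, summing over users instead of averaging.

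1. **Users and creators.** There are $m$ users and $n$ creators. Creator $i$ chooses content $s_i$ from a finite set $S_i$. Content $s$ has relevance $\sigma(s,j)\in[0,1]$ to user $j$. Relevance is *binary* if it takes values in $\{0,1\}$.
2. **Matching.** For user $j$, the platform retrieves the $K_j$ most relevant items, breaking ties uniformly. It shows one of them with probability proportional to $\exp(\sigma(s_i,j)/\beta_j)$. We write $P_i(\mathbf s,j)$ for the probability that creator $i$ is shown. *Greedy matching* means $K_j=1$ for all $j$.
3. **Welfare.** User $j$ receives $\pi_j(\mathbf s)=\sum_i\sigma(s_i,j)P_i(\mathbf s,j)$, and $W=\sum_j\pi_j$. The benchmark is the first best over all profiles and matching rules,
$$\mathrm{OPT}=\max_{\mathbf s}\sum_j\max_i\sigma(s_i,j).$$
4. **Rewards.** Creator $i$ receives
$$u_i(\mathbf s)=\sum_jR_j(\sigma(s_i,j))\,P_i(\mathbf s,j).$$
For weights $w_j\ge0$, *engagement rewards* are $R_j(x)=w_jx$ and *traffic rewards* are $R_j(x)=w_j$.

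UIR chooses the $w_j$, SMT chooses the $\beta_j$, and HMT chooses the $K_j$. These choices may depend on the game.

**Definition 1.** A distribution over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E\,u_i(\mathbf s)\ge\mathbb E\,u_i(s',\mathbf s_{-i})$ for every $i$ and every $s'\in S_i$.

Our guarantees at CCEs use only the following consequence. For any mixed strategies $y_1,\dots,y_n$,
$$\mathbb E\sum_iu_i(\mathbf s)\ \ge\ \mathbb E\sum_i\mathbb E_{s'\sim y_i}\,u_i(s',\mathbf s_{-i}).\tag{1}$$
If each creator has average regret at most $\epsilon$, the empirical distribution of play satisfies (1) up to $n\epsilon$. Theorems 2–4 then lose at most an additive $n\epsilon$.

For a *reference profile* $\mathbf s^*$, put $\tau_j=\max_i\sigma(s_i^*,j)$ and $V=\sum_j\tau_j$. We assume $V>0$. An optimal reference has $V=\mathrm{OPT}$.

## 4 Intervention Design with Worst-Case Guarantees

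We first identify what the interventions cannot do, and then construct static and adaptive weights.

### 4.1 The Necessity of Combining Interventions

Two elementary examples set the range of possible answers.

**Matching alone stops at $1/2$.** This is essentially the trend-versus-niche game of Yao et al. (2023b). Relevance is binary and the action set is common. One item is relevant to $n$ users, and each of $n-1$ other items is relevant to one further user. Suppose that rewards are unweighted engagement rewards and that everyone produces the first item. Whatever the $K_j$ and $\beta_j$ are, each creator earns $1$ and no deviation earns more. The welfare is $\frac{n}{2n-1}\mathrm{OPT}$.

**No combination exceeds $1-1/e$ for large $n$.** Take $n$ users and $n$ commonly available items, each relevant only to its own user. Any choice of weights, temperatures and cutoffs gives a symmetric game, which has a symmetric mixed equilibrium $y$ (Nash, 1951). By concavity, its welfare is at most
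$$\sum_j\big(1-(1-y_j)^n\big)\le\big(1-(1-1/n)^n\big)\mathrm{OPT}.\tag{2}$$

Weights easily repair the first example, since the platform can discount the popular users. One might therefore expect them to beat $1/2$ in general. Under greedy matching they do not.

**Theorem 1.** *For every $\delta>0$ and all sufficiently large $n$, there is a game with a common action set that has the following property under greedy matching. Let $R_1,\dots,R_m:[0,1]\to[0,\infty)$ be nondecreasing and not all zero. Then every symmetric mixed Nash equilibrium satisfies*
$$\mathbb EW\le(1/2+\delta)\,\mathrm{OPT}.$$
*If every $R_j$ is constant, the bound improves to $(1/4+\delta)\,\mathrm{OPT}$.*

Symmetric equilibria exist, so the theorem bounds every guarantee over CCEs. In the construction, narrower content is slightly more relevant to the users it serves. When a user's reward rises, creators compete for her by narrowing their content, and much of the extra incentive is dissipated.

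### 4.2 Static Intervention Mechanisms

**Traffic rewards.** Without weights, no constant guarantee holds. With weights, the bound in Theorem 1 is attained by paying only for the audiences of half of the reference items.

**Theorem 2.** *Suppose $n\ge2$ creators share an action set, matching is greedy, and rewards are by traffic. For every reference profile there are weights $w_j\in\{0,\tau_j\}$ such that every CCE satisfies*
$$\mathbb EW\ge\frac{\lfloor n^2/4\rfloor}{n^2}\,V.$$

**Engagement rewards with soft matching.** Section 4.1 exhibits two causes of inefficiency, undercutting and crowding. A positive temperature removes the gain from a tiny advantage in relevance, provided a user's candidate list is not already full of good content. Weights can keep those lists from filling up too often. The following mechanism does both.

Fix a reference profile and a common cutoff $K$. Users with $\tau_j=0$ receive weight zero and greedy matching, and are omitted from the sums below. Set
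$$\theta=1-\frac1K,\qquad A=1-\frac1{2K^2},\qquad\gamma=\frac1{2K}.$$

1. Choose mixed strategies $y=(y_1,\dots,y_n)$ that maximize
$$\sum_j\tau_j\ln\lambda_j,\qquad\text{where }\lambda_j=\sum_i\Pr_{s\sim y_i}[\sigma(s,j)\ge\tau_j].\tag{3}$$
2. Put $\nu_j=1/\lambda_j$ and deploy
$$\beta_j=\frac{\tau_j}K,\qquad w_j=\nu_jh(\nu_j),\qquad h(\nu)=\min\Big\{\frac{1+\gamma\nu}{A+\nu},\ \frac1{\theta+\nu}\Big\}.\tag{4}$$

**Theorem 3.** *Let $6\le K\le n$. For arbitrary finite action sets and relevance scores, under engagement rewards and mechanism (4), every CCE satisfies*
$$\mathbb EW\ge\rho_KV,\qquad\rho_K=\frac12+\frac1{4K}-\frac3{4K^2}-\frac1{8K^3}>\frac12.$$
*In particular, $K=6$ and an optimal reference give $\mathbb EW\ge0.52\,\mathrm{OPT}$.*

The welfare in this bound already includes the loss from sometimes showing inferior content. By Theorem 1, accepting such a loss is necessary: with nondecreasing rewards, greedy matching cannot give the same guarantee.

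The mechanism takes the reference profile as an input. A reference with $V\ge0.97\,\mathrm{OPT}$ suffices to beat $1/2$, but we do not claim that one can be found efficiently.

**Binary relevance.** Here undercutting is impossible, and neither a temperature nor a reference is needed. Let
$$q(\lambda)=\max\{1-9\lambda/20,\,0\},\qquad\lambda_j=\sum_i\Pr_{s\sim y_i}[\sigma(s,j)=1].$$
Choose $y$ to maximize $\sum_j\int_0^{\lambda_j}q$, and set
$$w_j=\begin{cases}\frac9{20}+\frac43q(\lambda_j)&\text{if }\lambda_j\le20/9,\\[2pt]1/\lambda_j&\text{otherwise.}\end{cases}\tag{5}$$
Finding $y$ amounts to maximizing $\sum_j(\ell_j-9\ell_j^2/40)$ subject to $\ell_j\le\lambda_j$. This is a convex quadratic program, solvable in polynomial time when the action sets are listed explicitly.

**Theorem 4.** *For binary relevance, greedy matching and engagement rewards with weights (5), every CCE satisfies $\mathbb EW\ge0.62\,\mathrm{OPT}$.*

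### 4.3 Welfare Guarantees through Adaptive Reweighting

Yao et al. (2024) update weights multiplicatively in favor of dissatisfied users. Running such an update on top of mechanism (4) turns the aggregate guarantee into an individual one.

**Corollary 1.** *In the setting of Theorem 3, suppose that play in each of $L$ epochs is a CCE for that epoch's weights, and that the platform observes each user's expected utility. Let $\tau_{\min}$ be the least positive $\tau_j$. Keeping the temperatures fixed, the platform can choose weights so that every user $j$ has average utility at least*
$$\Big(\rho_K-\frac1{\tau_{\min}}\sqrt{\frac{\ln m}{2L}}\Big)\tau_j.$$

For comparison, the unweighted equilibrium in the first example of Section 4.1 gives almost half of the users nothing.

For binary relevance, the platform needs no knowledge of the game if creators change slowly. Divide $T$ rounds into epochs of length $M$, and start with unit weights. Let $\bar\pi_j$ be user $j$'s average realized utility in the preceding epoch, and use
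$$w_j=\varphi(\bar\pi_j),\qquad\varphi(c)=\frac{1-c}{c}\ln\frac1{1-c},\qquad\varphi(0)=1,\quad\varphi(1)=0.\tag{6}$$

We call the creators *independent and $\eta$-slow* if, given the history, they draw their content independently, and each mixed strategy changes by at most $\eta$ per round in total variation. Regret is measured with each round's weights.

**Theorem 5.** *Fix a game with binary relevance, greedy matching and engagement rewards. Suppose the creators are independent, $\eta$-slow, and have expected regret $o(T)$. If $M\to\infty$, $M/T\to0$ and $M\eta\to0$, then rule (6) gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EW(\mathbf s^t)\ge(1-1/e)\,\mathrm{OPT}.$$
*No policy with bounded weights guarantees a larger constant for all such games and creators.*

For example, the hypotheses hold if creators run Hedge with learning rate of order $T^{-1/2}$ and $M$ is of order $T^{1/3}$.

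## 5 Conclusion

Under greedy matching, user weights rescue traffic rewards when creators share an action set, but they cannot improve the worst case of engagement rewards. Improving that case requires both reweighting and randomized matching, which is a reason to deploy the interventions of Yao et al. (2024) together.

For engagement rewards in large games, two static constants remain open. The best guarantee lies in $[0.52,\,1-1/e]$ for general relevance and in $[0.62,\,1-1/e]$ for binary relevance. We also leave open whether a polynomial-time platform can beat $1/2$ for general relevance with these interventions.

## Appendix A. Proof of Theorem 1

**The game.** Fix an integer $B\ge4$ and $\varepsilon\in(0,1/2)$. Let $n\ge2$ and $m=nB$. There are two kinds of content.

- Each set $C$ of users with size $t\in\{1,\dots,B\}$ is an item. Its relevance is $\sigma_t=1-\varepsilon(t-1)/B$ on $C$ and zero elsewhere.
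- One *bland* item has relevance $\varepsilon$ to everyone.

Partitioning the users into $n$ sets shows that $\mathrm{OPT}\ge(1-\varepsilon)m$.

**Payoffs.** Let $y$ be a symmetric equilibrium with payoff $u$. Some $R_j(1)$ is positive, and the singleton $\{j\}$ earns at least $R_j(1)/n$. Hence $u>0$.

Fix one creator and call the others her rivals. Let $Q_j(t)$ be the probability that no rival plays a set of size at most $t$ containing $j$. Let $G_j(t)$ be her probability of winning $j$ with a set of size $t$ containing $j$. A tie is won with probability at most $1/2$, so
$$Q_j(t)\le G_j(t)\le\tfrac12\big(Q_j(t-1)+Q_j(t)\big).\tag{7}$$

A set that omits $j$ earns from $j$ the amount
$$b_j=\frac{R_j(0)}n\Pr[\text{all rivals have relevance }0\text{ to }j].$$
Put $b=\sum_jb_j$ and $v_j(t)=R_j(\sigma_t)G_j(t)-b_j$. Then a set $C$ of size $t$ earns $b+\sum_{j\in C}v_j(t)$. The bland item earns at least $nb$, so
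$$u':=u-b\ge(1-1/n)u\ge u/2.$$
Equilibrium gives $\sum_{j\in C}v_j(t)\le u'$ for every set of size $t$, with equality on the support of $y$.

Call user $j$ *rich at $t$* if $v_j(t)>u'/t$. Fewer than $t$ users are rich at $t$, so at most $B^2$ users are rich at some size. Call size $t$ *exceptional* if some user is rich at it. Size $1$ is not exceptional.

**Exceptional sizes are rarely played.** Let $j$ be rich at $t\ge2$, and suppose $y$ gives total mass $x_t>0$ to sets of size $t$. Each such set in the support has a member whose value $v(t)$ is at most $u'/t$. The set must therefore contain $j$, since otherwise replacing that member by $j$ would be profitable.

Condition on no rival playing a smaller set containing $j$. The rivals remain independent, and each ties at $j$ with probability at least $x_t$. Since $\mathbb E[1/(1+\mathrm{Bin}(n-1,x))]\le1/(nx)$, we obtain
$$G_j(t)\le\frac{Q_j(t-1)}{nx_t}.$$
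Deviating to $\{j\}$ now gives
$$u\ge R_j(1)Q_j(1)\ge R_j(\sigma_t)Q_j(t-1)\ge nx_tR_j(\sigma_t)G_j(t)\ge nx_t\frac{u'}t.$$
Thus $nx_t\le2B$. In expectation, sets of exceptional sizes cover at most $2B^3$ users.

**Covering the other users is expensive.** Let $J$ consist of the users who are never rich and who belong to a support set of some nonexceptional size at least $3$. For $j\in J$, let $t=t_j$ be the largest such size. Put $r_j=R_j(\sigma_t)$ and $z_j=1-Q_j(t)$.

In a support set of this size, the $t$ values are each at most $u'/t$ and sum to $u'$. Hence $r_jG_j(t)=u'/t+b_j$. Since $j$ is not rich at $t-1$, inequality (7) gives
$$r_jQ_j(t-1)\le R_j(\sigma_{t-1})G_j(t-1)\le\frac{u'}{t-1}+b_j.$$
Applying (7) again,
$$r_j(1-z_j)\ge2r_jG_j(t)-r_jQ_j(t-1)\ge u'\frac{t-2}{t(t-1)}\ge\frac{u'}{B+2}.\tag{8}$$
The last step uses $3\le t\le B$ and $B\ge4$. In particular, $z_j<1$.

The expected reward paid for user $j$ is at least $r_jz_j$, and it equals $r_j$ if $R_j$ is constant. The expected rewards sum to $nu$. With $H=n^2(B+2)/(n-1)$, inequality (8) therefore yields
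$$\sum_{j\in J}\frac{z_j}{1-z_j}\le H\quad\text{in general},\qquad\sum_{j\in J}\frac1{1-z_j}\le H\quad\text{for constant rewards}.$$
For $0\le z<1$ we have $z\le\frac1{4(1-z)}=\frac14+\frac z{4(1-z)}$. So $\sum_{j\in J}z_j$ is at most $(m+H)/4$ in general, and at most $H/4$ for constant rewards.

**Welfare.** Sets of size at most two cover at most $2n$ users, and the fixed creator's set covers at most $B$. We have also bounded the rich users and the users covered by exceptional sizes. Any other user covered by a set belongs to $J$ and is covered by a rival's set of size at most $t_j$. Users covered by no set receive at most $\varepsilon$. Hence
$$\mathbb EW\le\sum_{j\in J}z_j+\varepsilon m+2n+2B^3+B^2+B.$$
Divide by $(1-\varepsilon)m$, and note that $H/m\to1+2/B$ as $n\to\infty$. Choosing $\varepsilon$ small, $B$ large, and then $n$ sufficiently large proves both bounds. ∎

## Appendix B. Proof of Theorem 2

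Assign each user $j$ to one index $i$ with $\sigma(s_i^*,j)=\tau_j$. Select the $r=\lfloor n/2\rfloor$ indices whose assigned users have the largest sums of $\tau_j$. Put $w_j=\tau_j$ for their users and $w_j=0$ for all others. Then $U:=\sum_jw_j\ge rV/n$, and $\sum_iu_i=U$ at every profile.

Let each $y_i$ choose a selected index uniformly and play its reference item. Under greedy matching, $\pi_j(\mathbf s)$ is the highest relevance present. If $\pi_j(\mathbf s)<\tau_j$, a deviator who draws the index assigned to $j$ wins that user. Inequality (1) gives
$$U\ge\frac nr\sum_jw_j\Pr[\pi_j<\tau_j].$$
Consequently,
$$\mathbb EW\ge\sum_jw_j\Pr[\pi_j\ge\tau_j]\ge\Big(1-\frac rn\Big)U\ge\frac{r(n-r)}{n^2}V.$$
Finally, $r(n-r)=\lfloor n^2/4\rfloor$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

For a user with $\tau_j>0$, let $k_j(\mathbf s)=|\{i:\sigma(s_i,j)\ge\tau_j\}|$ and $\hat\pi_j=\pi_j/\tau_j$. The first lemma limits crowding, and the second limits undercutting.

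**Lemma 1.** *Every profile satisfies $\sum_j\tau_j\nu_jk_j(\mathbf s)\le V$. In particular, $\sum_j\tau_j\nu_j\le V$.*

*Proof.* The reference profile is feasible in (3) and has all $\lambda_j\ge1$. So a maximizer exists and has all $\lambda_j>0$. Moving each $y_i$ toward the point mass on $s_i$ has directional derivative $\sum_j\tau_j(k_j(\mathbf s)-\lambda_j)/\lambda_j$, which must be nonpositive. For the second claim, use $k_j(\mathbf s^*)\ge1$. ∎

**Lemma 2.** *Fix a profile $\mathbf s$. If one creator switches to content with relevance at least $\tau_j$, her probability $D$ of being shown to $j$ satisfies*
$$D\ge A-(A-\chi)\hat\pi_j(\mathbf s)-\chi\frac{k_j(\mathbf s)}K\qquad\text{for all }\chi\in[0,A-\theta].$$

*Proof.* Divide all scores by $\tau_j$, so that the threshold is $1$ and the temperature is $1/K$. Drop the index $j$.

If $k\ge K$, then $\hat\pi\ge1$ and the right side is nonpositive. Suppose $k<K$. Since $A-\chi\ge\theta$, it suffices to prove $D+\theta\hat\pi\ge A$.

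Let $a_1\ge\dots\ge a_K\ge0$ be the top $K$ scores in $\mathbf s$. Put $N=K-1$, and define $z\ge a_K$ by $Ne^{Kz}=\sum_{l\le N}e^{Ka_l}$. At most $N$ rivals score at least $1$, so the deviator is certainly retrieved. The other retrieved scores are bounded termwise by $a_1,\dots,a_N$. Thus
$$D\ge F(z):=\frac1{1+Ne^{K(z-1)}}.$$

The probabilities $p_l=e^{Ka_l}/(Ne^{Kz})$, for $l\le N$, satisfy
$$K\Big(\sum_{l\le N}p_la_l-z\Big)=\sum_{l\le N}p_l\ln(Np_l)\ge0.$$
With $x=K(z-a_K)$, the $K$-th item is shown with probability $1/(1+Ne^x)$. Since $xe^{-x}\le1/e$,
$$\hat\pi\ge z-\frac{x}{K(1+Ne^x)}\ge z-\xi,\qquad\xi:=\frac1{eKN}.$$
It remains to show that $F(z)+\theta\max\{z-\xi,0\}\ge A$ for all $z\ge0$. The function $F$ is decreasing. It is concave to the left of $z_0=1-(\ln N)/K\in(\xi,1)$ and convex to the right.

- **For $z\le\xi$,** we have $F(z)\ge1-Ne^{-K}e^{1/(eN)}\ge A$. The last step holds because $2K^2(K-1)e^{-K}e^{1/(e(K-1))}$ is decreasing for $K\ge6$ and is below $0.97$ at $K=6$.
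- **For $z\ge z_0$,** use the tangent at $1$, where $F(1)=1/K$ and $F'(1)=-\theta$. It gives $F(z)\ge1-\theta z$, so $F(z)+\theta(z-\xi)\ge1-1/(eK^2)\ge A$.
- **For $\xi\le z\le z_0$,** the expression is concave and is at least $A$ at both endpoints. ∎

**Proof of Theorem 3.** Write $h_j=h(\nu_j)$ and $\chi_j=A+\nu_j-1/h_j$. From (4), we have $1/(A+\nu_j)\le h_j\le1/(\theta+\nu_j)$ and $h_j(A+\nu_j)\le1+\gamma\nu_j$. Therefore
$$0\le\chi_j\le A-\theta,\qquad h_j\chi_j\le\gamma\nu_j,\qquad h_j(\nu_j+A-\chi_j)=1.\tag{9}$$

Apply (1) with the maximizer of (3). The left side is $\mathbb E\sum_j\tau_jh_j\nu_j\hat\pi_j$. On the right side, keep only the rewards from users for whom the deviator reaches $\tau_j$. Each such match pays at least $w_j\tau_j$. The probabilities of reaching $\tau_j$ sum over creators to $\lambda_j$, and $w_j\lambda_j=h_j$. Lemma 2 gives
$$\mathbb E\sum_j\tau_jh_j\nu_j\hat\pi_j\ge\mathbb E\sum_j\tau_jh_j\Big(A-(A-\chi_j)\hat\pi_j-\chi_j\frac{k_j}K\Big).$$
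Rearranging with (9) and then using Lemma 1,
$$\mathbb EW\ge A\sum_j\tau_jh_j-\frac\gamma K\,\mathbb E\sum_j\tau_j\nu_jk_j\ge A\sum_j\tau_jh_j-\frac V{2K^2}.\tag{10}$$

We claim that for all $\nu>0$,
$$h(\nu)\ge\frac12+\frac1{4K}-\frac{\nu-1}4.\tag{11}$$
We use $c/x\ge\sqrt c-x/4$ for $c,x>0$. The second branch of $h$ is then at least $1-(\theta+\nu)/4$, which equals the right side of (11). For the first branch, note that $A=1-2\gamma^2$ and $\sqrt{1-\gamma A}\ge\sqrt{1-\gamma}\ge1-\gamma/2-\gamma^2/2$. Hence
$$\frac{1+\gamma\nu}{A+\nu}=\gamma+\frac{1-\gamma A}{A+\nu}\ge1+\frac\gamma2-\frac{\gamma^2}2-\frac{A+\nu}4=\frac12+\frac\gamma2-\frac{\nu-1}4.$$
This proves (11).

By (11) and Lemma 1, $\sum_j\tau_jh_j\ge(\frac12+\frac1{4K})V$. Substituting into (10) gives $\mathbb EW\ge\rho_KV$. Finally, $\rho_6=899/1728>0.52$. ∎

**Proof of Corollary 1.** The preceding proof remains valid if user $j$'s term in every sum, including (3), is multiplied by some $\mu_j>0$, and the deployed weight becomes $\mu_j\nu_jh(\nu_j)$. Its conclusion is then $\sum_j\mu_j\mathbb E\pi_j\ge\rho_K\sum_j\mu_j\tau_j$.

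For a positive probability vector $p$ on the users with $\tau_j>0$, take $\mu_j=p_j/\tau_j$. Every CCE then satisfies $\sum_jp_j\mathbb E\hat\pi_j\ge\rho_K$.

Choose $p$ across epochs by exponential weights, with losses $\tau_{\min}\mathbb E\hat\pi_j\in[0,1]$. For any sequence of $L$ loss vectors in $[0,1]$ and at most $m$ experts, this algorithm, suitably tuned, has regret at most $\sqrt{L\ln(m)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its own cumulative loss is at least $L\tau_{\min}\rho_K$. Each user's cumulative loss is therefore at least $L\tau_{\min}\rho_K-\sqrt{L\ln(m)/2}$. Dividing by $L\tau_{\min}$ proves the claim. ∎

## Appendix D. Proof of Theorem 4

Let $k_j$ be the number of items relevant to $j$ in $\mathbf s$, and let $k_j^*$ be this number in an optimal profile. Write $q_j=q(\lambda_j)$. First-order optimality of $y$ gives
$$\sum_jq_j(\lambda_j-k_j)\ge0,\qquad\sum_jq_j(\lambda_j-k_j^*)\ge0.\tag{12}$$
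A deviator who is relevant to $j$ wins that user with probability at least $1/(k_j+1)$. So (1) gives
$$\mathbb E\sum_jw_j\Big(\mathbf 1_{k_j\ge1}-\frac{\lambda_j}{k_j+1}\Big)\ge0.\tag{13}$$

We prove that each user satisfies
$$\frac{50}{31}\mathbf 1_{k\ge1}\ge\mathbf 1_{k^*\ge1}+w\Big(\mathbf 1_{k\ge1}-\frac\lambda{k+1}\Big)+\frac q3(\lambda-k)+q(\lambda-k^*).\tag{14}$$
Summing (14) and applying (12) and (13) then yields $\mathbb EW\ge\frac{31}{50}\mathrm{OPT}$.

We have $\mathbf 1_{k^*\ge1}-qk^*\le1-q$, and (5) implies $w\lambda=1-q+4q\lambda/3$. For $k=0$, the right side of (14) is therefore at most zero. For $k\ge1$, it is at most
$$\Phi=w+xw\lambda-\frac{qk}3,\qquad x=\frac k{k+1}.$$
If $\lambda\ge20/9$, then $\Phi\le9/20+1<50/31$. Otherwise $\lambda=\frac{20}9(1-q)$, and maximizing a quadratic in $q$ gives
$$\Phi=\frac9{20}+\frac{(4-k)q}3+x(1-q)\Big(1+\frac{80q}{27}\Big)\le\frac9{20}+x+\frac{(53x+36-9k)^2}{8640x}.$$
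For $k=1,\dots,5$, the last expression is below $1.6126$, $1.6105$, $1.567$, $1.511$ and $1.456$, respectively. For $k\ge6$, replacing $x$ by $1$ and $k$ by $6$ can only increase $\Phi$, and the bound is then below $1.592$. All these values are less than $50/31=1.6129\ldots$ ∎

## Appendix E. Proof of Theorem 5

Let $\mathbf s^*$ be optimal, so that $\tau_j\in\{0,1\}$. Condition on the history before round $t$. Let $a_{ij}$ be the probability that creator $i$ is relevant to $j$. By independence, the user's expected utility is $c_j=1-\prod_i(1-a_{ij})$. Let $D_j\in[0,n]$ be the sum over creators $i$ of the expected unweighted reward from $j$ when $i$ alone switches to $s_i^*$.

**One round.** We claim that
$$c_j\ge(1-1/e)\tau_j+\varphi(c_j)(c_j-D_j).\tag{15}$$
If $\tau_j=0$, this follows from $0\le\varphi\le1$. Otherwise some $s_i^*$ is relevant to $j$. Using $1/(1+X)=\int_0^1(1-x)^X\,dx$ and $1-ax\ge(1-a)^x$ for $a,x\in[0,1]$, we get
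$$D_j\ge\int_0^1\prod_{l\ne i}(1-a_{lj}x)\,dx\ge\int_0^1(1-c_j)^x\,dx.$$
For $0<c_j<1$ the last integral equals $c_j/\ln\frac1{1-c_j}$, so $\varphi(c_j)D_j\ge1-c_j$. This inequality also holds at $c_j=0$ and $c_j=1$. Moreover, $\varphi(c_j)c_j=(1-c_j)\ln\frac1{1-c_j}\le1/e$. These two bounds give (15).

**Estimation error.** Write $c_j^t$ and $D_j^t$ for the quantities in round $t$. Slowness gives $|c_j^{t+1}-c_j^t|\le n\eta$. The variables $\pi_j(\mathbf s^t)-c_j^t$ are martingale differences with variance at most $1/4$. In every round after the first epoch, therefore,
$$\mathbb E|\bar\pi_j-c_j^t|\le\frac1{2\sqrt M}+2nM\eta.$$
This bound tends to zero. Since $\varphi$ is bounded and uniformly continuous, $\mathbb E|w_j^t-\varphi(c_j^t)|\to0$ uniformly over these rounds.

**Summation.** The first epoch is a vanishing fraction of the horizon, and $|c_j^t-D_j^t|\le n$. Summing (15) gives
$$\frac1T\sum_t\mathbb EW(\mathbf s^t)\ge(1-1/e)\,\mathrm{OPT}-\frac1T\,\mathbb E\sum_{t,j}w_j^t(D_j^t-c_j^t)-o(1).$$
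The weights are determined by the history. The expectation on the right is thus the sum of the creators' expected regrets against the actions $s_i^*$, which is at most $o(T)$. This proves the guarantee.

**Optimality.** Take the game used for (2). Let all creators run Hedge from the uniform distribution, with learning rate $T^{-1/2}$, on their expected payoffs against their rivals' current mixed strategies. For any bounded weights, they are independent, $O(T^{-1/2})$-slow, and have expected regret $o(T)$. By symmetry, their mixed strategies coincide in every round. So (2) bounds the expected welfare in every round, whatever the policy. Letting $n\to\infty$ completes the proof. ∎
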